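# An Exact Criterion for Joint Convergence of Double Nets for Hierarchical Variational Inequalities over Nonexpansive Semigroups with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone variational inequality over the solutions of a monotone one, which is posed on the common fixed points of a nonexpansive semigroup in a Hilbert space. Zhu solved a problem of this type by the iterated limit, first $s\to0$ and then $t\to0$, of a double net built from Cesàro means. We let the parameters $s_n,t_n$ vary together and average the semigroup by arbitrary probability measures $\mu_n$. We determine exactly which sequences $(s_n,t_n,\mu_n)$ with $t_n\to0$ give strong convergence for all problems with continuous operators whose generator satisfies a local error bound with a prescribed modulus. For a Hölder bound of exponent $1/(1+q)$, the quantity $t_n|1-\hat\mu_n(\xi)|/s_n$ must tend to infinity at frequencies $t_n^q\lesssim\xi\ll1/t_n$ and stay bounded away from zero on $\xi\ge1$. For Cesàro means over $[0,\lambda_n]$ this reads $s_n=o(t_n)$ and $s_n=o(\lambda_nt_n^{1+q})$. Without an error bound no such sequence works for all problems. In that case we give a problem-dependent sufficient condition for measures of bounded support, and we recover Zhu's theorem.

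## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. An operator $\Phi:C\to H$ is $\kappa$-strongly monotone, where $\kappa>0$, if $\langle\Phi x-\Phi y,x-y\rangle\ge\kappa\|x-y\|^2$ on $C$. It is monotone if this holds with $\kappa=0$. For $D\subset C$ we write
$$\mathrm{VI}(D,\Phi)=\{x\in D:\langle\Phi x,y-x\rangle\ge0\ \ \forall y\in D\}.$$

Let $F$ be the common fixed point set of a nonexpansive semigroup $\{T(r)\}_{r\ge0}$ on $C$. For strongly positive operators $A,B$, a contraction $f$ and a nonexpansive mapping $S$, Zhu [1] studied the net
$$x_{s,t}=P_C\Big[s\big(t\gamma f(x_{s,t})+(I-tB)Sx_{s,t}\big)+(I-sA)\frac1{\lambda_s}\int_0^{\lambda_s}T(r)x_{s,t}\,dr\Big].\tag{1}$$
His Theorem 5, whose proof uses $\lambda_s\to\infty$, states that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ solves the variational inequality for $A-\gamma f-(I-B)S$ over $\mathrm{VI}(F,A-S)$, if that set is nonempty. An iterated limit does not tell us how small $s$ must be for a given $t$.

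Double nets of this kind go back to Moudafi and Maingé [2] and Xu [3], who treated a single mapping and asked about the joint limit. Cianciaruso, Colao, Muglia and Xu [4] showed that the unrestricted joint limit need not exist. For limits along curves, see also [5]. Sufficient conditions that couple two parameters through an error bound appear in [6, 7], and recent diagonal and regularization methods are given in [8, 9]. In these works the lower-level operator is fixed, whereas the mean in (1) changes with $s$.

For semigroups, the inner limit was studied by Shioji and Takahashi [10] for long Cesàro means, and by Suzuki [11, 12] for point evaluations and for means over a fixed interval. Akiyama and Suzuki [13] found necessary and sufficient conditions for point evaluations. These results have no intermediate variational inequality.

This paper characterizes joint convergence. The main result, Theorem 9, gives necessary and sufficient conditions for arbitrary averaging measures, over the class of problems satisfying a local error bound with any prescribed modulus. Every finite-dimensional problem satisfies such a bound for some modulus, and some assumption of this kind is unavoidable (Remark 10). Theorem 11 needs no error bound and contains the theorem of [1].

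The main tool is Lemma 4. It compares the orbit of an almost fixed point of a mean with an orbit of a unitary group whose spectrum lies where $\hat\mu$ is close to $1$. The use of almost isometric orbits is familiar from nonlinear ergodic theory, which began with Baillon [14].

## 2. Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. For $s>0$, the relation $x\in\mathrm{VI}(D,W)$ is equivalent to $x=P_D(x-sWx)$.

A nonexpansive semigroup on $C$ consists of nonexpansive maps $T(r):C\to C$, $r\geq 0$, with $T(0)=I$, $T(r+r')=T(r)T(r')$ and continuous orbits. We always assume that its common fixed point set $F$ is nonempty, and we put $d(x)=\operatorname{dist}(x,F)$. For a Borel probability measure $\mu$ on $[0,\infty)$ and $h>0$, set
$$M_\mu x=\int T(r)x\,d\mu(r),\qquad \hat\mu(\xi)=\int e^{ir\xi}d\mu(r),\qquad E_hx=\frac1h\int_0^hT(r)x\,dr.$$
The map $M_\mu:C\to C$ is nonexpansive and fixes $F$ pointwise. The identity $1-ab=(1-a)+(1-b)-(1-a)(1-b)$ and the Cauchy–Schwarz inequality give the standard estimate
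$$|1-\hat\mu(\xi-\xi')|^{1/2}\le|1-\hat\mu(\xi)|^{1/2}+|1-\hat\mu(\xi')|^{1/2}.\tag{2}$$

**Lemma 1** (see [15, Chapter III]). *Let $W$ be continuous and monotone on a nonempty closed convex set $D$. Then $\mathrm{VI}(D,W)$ is closed and convex. It is a singleton if $W$ is strongly monotone.*

**Lemma 2** (see [16, Theorems 3.1 and 4.1]). *There is a maximal monotone operator $\mathcal A$, called the generator, with $\overline{D(\mathcal A)}=C$ and $\mathcal A^{-1}0=F$, such that for $x\in D(\mathcal A)$ the orbit $u(r)=T(r)x$ is Lipschitz and $u'\in-\mathcal Au$ almost everywhere. Conversely, every maximal monotone operator generates such a semigroup on the closure of its domain.*

Put $|\mathcal Ay|=\min\{\|z\|:z\in\mathcal Ay\}$ and $J_\tau=(I+\tau\mathcal A)^{-1}$. The resolvent $J_\tau$ is nonexpansive and fixes $F$ pointwise, and $(x-J_\tau x)/\tau\in\mathcal AJ_\tau x$. If $y_n\rightharpoonup y$ and $|\mathcal Ay_n|\to0$, then $y\in F$. The next lemma collects standard consequences of monotonicity. Part (a) is Bénilan's inequality.

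**Lemma 3.** *Let $x\in C$, $u(r)=T(r)x$, $z\in\mathcal Ay$ and $h,\tau>0$.*

(a) $\|u(r)-y\|^2\le\|x-y\|^2+2\int_0^r\langle z,y-u(a)\rangle\,da$.

(b) *If $y\in F$, then* $2\int_0^r\langle z,u(a)-y\rangle_+\,da\le\|x-y\|^2-\|u(r)-y\|^2$.

(c) *The semigroup $T'$ generated by $\mathcal A-z$ fixes $y$, and* $\|T'(r)x-T(r)x\|\le r\|z\|$.

(d) $\|x-J_hx\|\le2\|x-E_hx\|$ *and* $\|E_hx-J_\tau E_hx\|\le\sqrt{2\tau/h}\;d(x)$.

*Proof.* For $x\in D(\mathcal A)$, parts (a)–(c) follow by differentiating the squared distances and using monotonicity. In (b) one uses both $z\in\mathcal Ay$ and $0\in\mathcal Ay$. The general case follows by density.

By (a), $2h\langle z,E_hx-y\rangle\le\|x-y\|^2$. The choice $y=J_hx$, $z=(x-y)/h$ gives the first inequality in (d). For the second, choose $y=J_\tau E_hx$ and $z=(E_hx-y)/\tau$, and note that $\|x-y\|\le2d(x)$. ∎

**Lemma 4.** *Let $x\in C$, $h,\Gamma,R>0$ and $0<\varepsilon\le1/5$. Suppose that*
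$$d(x)\le R,\qquad|1-\hat\mu(1/h)|\ge\Gamma,\qquad\|x-M_\mu x\|\le\varepsilon^6\Gamma R.$$
*Then $\|T(b)x-x\|\le5\varepsilon R$ for some $b\ge h$. Moreover, there is a positive measure $\sigma$ of mass at most $R^2$, carried by $\Sigma=\{\xi\in\mathbb R:|1-\hat\mu(\xi)|<\Gamma\}$, such that*
$$\Big|\,\|M_\alpha x-M_\beta x\|^2-\int|\hat\alpha-\hat\beta|^2d\sigma\Big|\le128\,\varepsilon R^2\tag{3}$$
*for all probability measures $\alpha,\beta$ on $[0,h]$.*

*Proof.* After translating and rescaling, $P_Fx=0$ and $R=1$. Put $u(r)=T(r)x$, $D(r)=\|u(r)-x\|$ and $\delta=\|x-M_\mu x\|$. Then $\|u\|\le1$, $D\le2$, and $D$ is subadditive. Since $\|u(r)\|\le\|x\|$, we have $D(r)^2\le2\langle x-u(r),x\rangle$, so $\int D^2d\mu\le2\delta$.

We first estimate $D$ along convolution powers of $\mu$. Let $e=u(a)-x$, $v=u(r)-x$ and $v'=u(a+r)-u(a)$. Nonexpansiveness gives $\|e+v'-v\|\le\|e\|$ and $\|v'\|\le\|v\|$. Hence
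$$D(a+r)^2=\|e+v'\|^2\le\|e\|^2+2\langle e+v',v\rangle-\|v\|^2\le D(a)^2+2\langle e,v\rangle+D(r)^2.$$
Integration yields $\int D(a+r)^2d\mu(r)\le D(a)^2+6\delta$. By induction, $\int D^2d\mu^{*k}\le6k\delta$.

Let $N=1/(\varepsilon\Gamma)$ and $\nu=\sum_{k\ge0}N^k(1+N)^{-k-1}\mu^{*k}$. This is a probability measure with $\hat\nu=1/(1+N(1-\hat\mu))$. Since $\operatorname{Re}(1-\hat\mu)\ge0$,
$$\int D^2d\nu\le6N\delta\le6\varepsilon^5,\qquad|\hat\nu|\le\varepsilon\ \text{ outside }\Sigma.\tag{4}$$
Choose $r_1\ge0$ with $\nu((r_1,\infty))\le\varepsilon\le\nu([r_1,\infty))$. If $r_1<h$, then $\operatorname{Re}\hat\nu(1/h)\ge(1-\varepsilon)\cos1-\varepsilon>\varepsilon$, contrary to (4). Thus $r_1\ge h$.

By (4), some $b_0\ge r_1$ has $D(b_0)^2\le6\varepsilon^4$. Put $b=\lceil1/\varepsilon\rceil b_0$ and $\ell=r_1/\varepsilon$. Then $b\ge\ell\ge h$ and $D(b)\le5\varepsilon$, which proves the first assertion.

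For $0\le a\le\ell$ and $r\ge0$,
$$D(r)\ge\|u(a+r)-u(a)\|\ge\|u(b+r)-u(b)\|\ge D(r)-10\varepsilon.$$
Consequently,
$$D(r)^2-40\varepsilon\le\|u(a+r)-u(a)\|^2\le D(r)^2.\tag{5}$$

Let $w=u$ on $[0,\ell]$ and $w=0$ elsewhere. Plancherel's theorem for Hilbert-valued functions provides a positive measure $\sigma_0$ of mass $\ell^{-1}\int\|w\|^2\le1$ such that
$$g(r):=\frac1\ell\int_{\mathbb R}\|w(a+r)-w(a)\|^2da=\int|e^{ir\xi}-1|^2d\sigma_0(\xi).$$
For $0\le r\le r_1$, the intervals $[-r,0]$ and $[\ell-r,\ell]$ contribute at most $2\varepsilon$ to $g(r)$. So (5) gives
$$D(r)^2-44\varepsilon\le g(r)\le D(r)^2+2\varepsilon\qquad(0\le r\le r_1).\tag{6}$$
Since $g\le4$ everywhere, (4) and (6) imply
$$2(1-\varepsilon)\,\sigma_0(\mathbb R\setminus\Sigma)\le2\int(1-\operatorname{Re}\hat\nu)\,d\sigma_0=\int g\,d\nu\le6\varepsilon^5+2\varepsilon+4\varepsilon.$$
Hence $\sigma_0(\mathbb R\setminus\Sigma)\le5\varepsilon$. Let $\sigma$ be the restriction of $\sigma_0$ to $\Sigma$. By (5) and (6),
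$$\Big|\,\|u(a)-u(a')\|^2-\int|e^{ia\xi}-e^{ia'\xi}|^2d\sigma\Big|\le64\varepsilon\qquad(a,a'\in[0,h]).$$
The signed measure $m=\alpha-\beta$ has mass zero and total variation at most $2$. Therefore
$$\Big\|\int u\,dm\Big\|^2=-\frac12\iint\|u(a)-u(a')\|^2\,dm(a)\,dm(a'),$$
and the same identity holds for $a\mapsto e^{ia\xi}$. This gives (3). ∎

The following consequence is needed only for Theorem 11.

**Lemma 5.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\mu$ be supported in $[0,\lambda]$, let $m=\int r\,d\mu(r)$, and suppose that $\Gamma=\inf_{\xi\ge1/\lambda}|1-\hat\mu(\xi)|>0$. Put $\tau=\Lambda_0m/\Gamma$. Then, for all $x\in C$,*
$$\|x-J_\tau x\|\le\frac{2\Lambda_0}{\Gamma}\|x-M_\mu x\|,\qquad|\mathcal AJ_\tau x|\le\frac2m\|x-M_\mu x\|.$$

*Proof.* Take $\varepsilon=10^{-5}$ and $\Lambda_0=30\varepsilon^{-6}$. Since $\Gamma\le|1-\hat\mu(1/\lambda)|\le m/\lambda$, we have $\tau\ge\Lambda_0\lambda$. For $0<\xi\le1/\lambda$ we have $|1-\hat\mu(\xi)|\ge\int\sin(r\xi)\,d\mu\ge m\xi/2$. Thus $|1-\hat\mu(\xi)|\ge\Gamma/20$ whenever $|\xi|\ge1/(10\lambda)$.

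Put $y=J_\tau x$, $z=(x-y)/\tau$, $R=\|x-y\|$ and $\delta=\|x-M_\mu x\|$. Both assertions follow from $\delta\ge mR/(2\tau)$, so suppose that $\delta<mR/(2\tau)$. The semigroup $T'$ of Lemma 3(c) satisfies
$$\Big\|x-\int T'(r)x\,d\mu(r)\Big\|\le\delta+\frac{mR}\tau\le\varepsilon^6\frac{\Gamma}{20}R.$$
Apply Lemma 4 to $T'$ with $h=\lambda$ and threshold $\Gamma/20$, taking point masses in (3). It gives $\|T'(r)x-x\|^2\le(10^{-2}+128\varepsilon)R^2$ for $r\le\lambda$. Hence $\|T(r)x-x\|\le R/4$ for $r\le\lambda$. Lemma 3(a) now yields
$$2\langle T(r)x-x,x-y\rangle\le\|T(r)x-y\|^2-R^2\le-\frac{3rR^2}{2\tau}\qquad(r\le\lambda).$$
Integrating with respect to $\mu$ gives $\delta\ge3mR/(4\tau)$, a contradiction. ∎

## 3. Main Results

**Problem 1.** Let $\{T(r)\}_{r\ge0}$ be a nonexpansive semigroup on $C$. Let $G,\Phi:C\to H$ be continuous, with $G$ monotone and $\Phi$ $\kappa$-strongly monotone. Assume that $\Omega=\mathrm{VI}(F,G)\ne\emptyset$. Find $x^*\in\mathrm{VI}(\Omega,\Phi)$.

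By Lemma 1, $x^*$ exists and is unique. For $t\in(0,1)$, put $\Psi_t=(1-t)G+t\Phi$, and let $x_t$ be the unique point of $\mathrm{VI}(F,\Psi_t)$.

**Algorithm 6.** Fix a bounded linear operator $L$ on $H$, possibly zero. Given a probability measure $\mu$ and $s,t\in(0,1)$ with $s\|L\|\le1/2$ and $s\|L\|^2\le\kappa t$, define $x=x(s,t,\mu)$ by
$$x=P_C\big[M_\mu x-s\Psi_tx+sL(x-M_\mu x)\big].\tag{7}$$

The operator $L$ is included so that (7) contains (1); see Corollary 13.

To see that $x$ is well defined, write (7) as $x\in\mathrm{VI}(C,W)$, where
$$W=s^{-1}(I-M_\mu)-L(I-M_\mu)+\Psi_t.$$
If $e=x-y$ and $v=(I-M_\mu)x-(I-M_\mu)y$, then $\langle v,e\rangle\ge\|v\|^2/2$. Therefore
$$s^{-1}\langle v,e\rangle-\langle Lv,e\rangle\ge-\tfrac s2\|L\|^2\|e\|^2.$$
So $W$ is $(\kappa t/2)$-strongly monotone, and Lemma 1 applies.

We also use a local version of (7). Let $C_0$ be the intersection of $C$ with a closed ball centered at a point of $F$, so small that $\|G\|$ and $\|\Phi\|$ are bounded on $C_0$ by some $K>0$. This set is invariant under $T(r)$, all means and all resolvents. Let $\tilde x$ be the point of $\mathrm{VI}(C_0,W)$.

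Since $M_\mu\tilde x\in C_0$, the projection equation gives $\|\tilde x-M_\mu\tilde x\|\le Ks+\frac12\|\tilde x-M_\mu\tilde x\|$. Also $W=\Psi_t$ on $F$. Hence
$$\|\tilde x-M_\mu\tilde x\|\le2Ks,\tag{8}$$
$$\tfrac12\kappa t\,\|\tilde x-p\|^2\le\langle\Psi_tp,p-\tilde x\rangle\qquad(p\in F\cap C_0).\tag{9}$$
If $\tilde x$ lies in the open ball, then $\tilde x=x(s,t,\mu)$. For sequences of parameters we write $x_n=x(s_n,t_n,\mu_n)$, and $\tilde x_n$ for its local version.

**Lemma 7.** *Center $C_0$ at $x^*$, and let $t_n\to0$. Suppose that all weak cluster points of $(\tilde x_n)$ lie in $F$ and that*
$$\limsup_{n\to\infty}\,t_n^{-1}\langle Gx^*,x^*-\tilde x_n\rangle\le0.\tag{10}$$
*Then $x_n\to x^*$ in norm.*

*Proof.* We use the usual Minty argument, as in [1, 3]. Let $\bar x$ be a weak cluster point and $p\in F\cap C_0$. By (9), $\langle Gp,p-\bar x\rangle\ge0$. By monotonicity, $\langle Gp,p-x^*\rangle\ge0$. Thus $x'=(\bar x+x^*)/2$, which lies in the open ball, satisfies $\langle Gp,p-x'\rangle\ge0$.

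Taking $p=x'+\theta(p'-x')$ with $p'\in F$ and $\theta\downarrow0$ shows that $x'\in\Omega$. Hence $\langle\Phi x^*,x^*-\bar x\rangle\le0$. Now (9) with $p=x^*$ and (10) give $\tilde x_n\to x^*$. In particular, $\tilde x_n=x_n$ for large $n$. ∎

**Definition 8.** Let $\zeta:(0,\infty)\to(0,1]$ be nondecreasing. Problem 1 is *$\zeta$-regular* if, for some $c_0\in(0,1]$,
$$|\mathcal Ay|\ge c_0\,d(y)\,\zeta(c_0d(y))\tag{11}$$
for all $y\in D(\mathcal A)\setminus F$ near $x^*$. It has *Lipschitz orbits* if, for some $V$, we have $\|T(r)y-y\|\le Vr$ for all $r\ge0$ and all $y\in C$ near $x^*$.

For $\zeta_q(\varrho)=\min\{1,\varrho^q\}$, $q\ge0$, condition (11) is the Hölder error bound $d(y)\le\text{const}\cdot|\mathcal Ay|^{1/(1+q)}$. If $\dim H<\infty$, every problem is $\zeta$-regular for
$$\zeta(\varrho)=\min\big\{1,\ \inf\{|\mathcal Ay|:y\in D(\mathcal A),\ \|y-x^*\|\le1,\ d(y)\ge\varrho\}\big\},$$
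which is positive by compactness.

**Theorem 9.** *Let $\zeta$ be as in Definition 8, let $s_n,t_n\in(0,1)$ with $t_n\to0$, and let $\mu_n$ be probability measures on $[0,\infty)$. Put*
$$\psi_n(\xi)=\frac{t_n}{s_n}\,|1-\hat\mu_n(\xi)|,$$
*and consider the following conditions.*

(W) *$\psi_n(\xi_n)\to\infty$ whenever $t_n\xi_n\to0$ and, for some $c>0$, $\xi_n\ge c\,\zeta(ct_n)$ for all $n$.*

(U) $\liminf_{n\to\infty}\inf_{\xi\ge1}\psi_n(\xi)>0$.

*Then:*

(i) *The sequence $x_n$ is defined for large $n$ and converges in norm to $x^*$, for every $\zeta$-regular problem and every $L$, if and only if* (W) *and* (U) *hold.*

(ii) *The same conclusion holds for every $\zeta$-regular problem with Lipschitz orbits and every $L$ if and only if* (W) *holds.*

*The conditions are already necessary for $L=0$, $\Phi=I$ and affine $G$. For* (W) *it suffices to consider $H=\mathbb R^4$.*

*Proof.* Steps 1–4 prove sufficiency, and Steps 5 and 6 prove necessity.

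Assume (W). The choice $\xi_n=1$ gives $s_n=o(t_n)$, so $x_n$ is defined for large $n$. Moreover, for all $N>0$ and $c\in(0,1]$ there is $\eta>0$ such that, for large $n$,
$$\psi_n(\xi)<N\quad\Longrightarrow\quad|\xi|<c\,\zeta(ct_n)\ \text{ or }\ |\xi|>\eta/t_n.\tag{12}$$
Otherwise, taking $\eta=1/j$ and using that $\psi_n$ is even, we would find $n_1<n_2<\cdots$ and $\xi_{n_j}\in[c\zeta(ct_{n_j}),1/(jt_{n_j})]$ with $\psi_{n_j}(\xi_{n_j})<N$. Setting $\xi_n=1$ for the other indices would contradict (W).

Center $C_0$ at $x^*$, and take it so small that the relevant bounds of Definition 8 hold on it. Put $u_n(r)=T(r)\tilde x_n$. We verify the hypotheses of Lemma 7.

**Step 1.** *If* (U) *holds or the problem has Lipschitz orbits, then $d(\tilde x_n)=O(t_n)$.*

Suppose that $R_n=d(\tilde x_n)$ satisfies $R_n/t_n\to\infty$ along a subsequence. If (U) holds, choose $N>0$ below the lower limit in (U). Otherwise put $N=1$. Take $\eta$ from (12) with $c=c_0/10$, and set
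$$h_n=\frac1{c_0\,\zeta(c_0R_n/2)}.$$
For large $n$ in the subsequence, $c_0\zeta(c_0t_n)\le1/h_n\le1$, so $\psi_n(1/h_n)\ge N$. By (8), Lemma 4 then applies for large $n$ with $R=R_n$, $h=h_n$, $\Gamma=Ns_n/t_n$ and $\varepsilon=10^{-5}$. Its measure $\sigma_n$ is carried by
$$\{|\xi|\le1/(10h_n)\}\cup\{|\xi|>\eta/t_n\}.$$

Let $m_n$ be the mass of the second set. Under (U), $m_n=0$ for large $n$. For Lipschitz orbits, use (3) with $\alpha=\delta_0$ and $\beta$ uniform on $[0,4t_n/\eta]$. Since $|\hat\beta|\le1/2$ on the second set,
$$m_n/4\le(4Vt_n/\eta)^2+128\varepsilon R_n^2.$$
In both cases $m_n\le0.006R_n^2$ eventually. Using (3) with point masses, we obtain
$$\|u_n(r)-\tilde x_n\|^2\le(0.01+0.024+128\varepsilon)R_n^2\le R_n^2/25\qquad(r\le h_n).$$
By Lemma 3(d), the point $y=J_{h_n}\tilde x_n\in C_0$ satisfies $\|y-\tilde x_n\|\le2R_n/5$. Hence $d(y)>R_n/2$ and $|\mathcal Ay|\le2R_n/(5h_n)$. But (11) gives $|\mathcal Ay|\ge R_n/(2h_n)$, a contradiction. This proves Step 1.

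Fix $Q\ge1$ with $d(\tilde x_n)\le Qt_n$. Then all weak cluster points lie in $F$, and $\|u_n(r)-\tilde x_n\|\le2Qt_n$ for all $r$. It remains to prove (10).

For $\varepsilon\in(0,1/5]$, put $N_\varepsilon=2K/(Q\varepsilon^6)$. Suppose that $c\zeta(ct_n)\le1/h_n\le1$ for some $c>0$. By (8) and (W), Lemma 4 applies for large $n$ with $R=Qt_n$, $h=h_n$ and $\Gamma=N_\varepsilon s_n/t_n$. Its measure is carried by $\Sigma_n=\{\psi_n<N_\varepsilon\}$. Steps 2 and 3 use the lemma in this form.

**Step 2.** *The quantity $e(a)=\limsup_n t_n^{-1}d(E_{at_n}\tilde x_n)$ tends to $0$ as $a\to\infty$.*

Fix $\theta\in(0,1)$, and choose $\Lambda\ge1$ with $Q\sqrt{2/\Lambda}<c_0\theta$. Put $\tau_n=1/\zeta(c_0\theta t_n)$ and $h_n=\Lambda\tau_n$. By Lemma 3(d), the point $y=J_{\tau_n}E_{h_n}\tilde x_n\in C_0$ satisfies
$$\|y-E_{h_n}\tilde x_n\|<c_0\theta t_n,\qquad|\mathcal Ay|<c_0\theta t_n\,\zeta(c_0\theta t_n).$$
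Then (11) forces $d(y)<\theta t_n$. Thus $d(E_{h_n}\tilde x_n)\le2\theta t_n$.

Choose $\varepsilon$ with $128\varepsilon Q^2\le\theta^2$, and $c\in(0,c_0\theta]$ with $c\Lambda\le\theta/Q$. Take $\eta$ from (12) for $N_\varepsilon$ and $c$. Fix $a\ge4Q/(\eta\theta)$, and let $\alpha,\beta$ be uniform on $[0,at_n]$ and $[0,h_n]$, respectively. For large $n$ we have $at_n\le h_n$, and therefore:

- if $|\xi|<c\zeta(ct_n)$, then $|\hat\alpha(\xi)-\hat\beta(\xi)|\le h_n|\xi|\le c\Lambda$;
- if $|\xi|>\eta/t_n$, then $|\hat\alpha(\xi)-\hat\beta(\xi)|\le4/(a\eta)$.

So $|\hat\alpha-\hat\beta|\le\theta/Q$ on $\Sigma_n$, and (3) gives $\|E_{at_n}\tilde x_n-E_{h_n}\tilde x_n\|^2\le2\theta^2t_n^2$. Hence $e(a)\le4\theta$.

**Step 3.** *For all $p\in F$, $z\in\mathcal Ap$ and $a>0$,*
$$\langle\tilde x_n-E_{at_n}\tilde x_n,\ \tilde x_n-p\rangle=o(t_n),\tag{13}$$
$$\limsup_n\,t_n^{-1}\langle z,E_{at_n}\tilde x_n-p\rangle\le0.\tag{14}$$

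For each $\varepsilon$ and large $n$, Lemma 4 with $h=1$ gives $b\ge1$ with $\|u_n(b)-\tilde x_n\|\le5\varepsilon Qt_n$. Since $\|u_n(r)-p\|$ is nonincreasing in $r$ and bounded in $n$,
$$0\le\|\tilde x_n-p\|^2-\|u_n(r)-p\|^2=o(t_n)\quad\text{uniformly for }r\in[0,1].$$
Expanding the square, using $\|u_n(r)-\tilde x_n\|^2=O(t_n^2)$ and averaging gives (13). Lemma 3(b) gives
$$\int_0^1\langle z,u_n(r)-p\rangle_+\,dr=o(t_n).\tag{15}$$

To pass from (15) to (14), we show that the short mean $E_{at_n}\tilde x_n$ nearly recurs at a positive proportion of times. Fix $\theta\in(0,1)$, and put $\varepsilon=\theta^2/128$ and $Z=4/(a\theta)$. Take $\eta$ from (12) for $N=4N_\varepsilon$ and $c=\theta$.

By (2) and (12), for large $n$ any two points of $\Sigma_n$ are at distance less than $\theta$ or greater than $\eta/t_n$. Choose a maximal subset $\{\xi_j\}$ of $\Sigma_n\cap[-Z/t_n,Z/t_n]$ with mutual distances greater than $\eta/t_n$. It has at most $k=\lfloor2Z/\eta\rfloor+1$ elements. Every point of $\Sigma_n\cap[-Z/t_n,Z/t_n]$ is within $\theta$ of some $\xi_j$.

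We now use the usual pigeonhole bound for Bohr sets. Divide the unit circle into $l=\lceil2\pi/\theta\rceil$ equal arcs. There is a Borel set $X\subset[0,1/2]$ of measure at least $l^{-k}/2$ on which each function $r\mapsto e^{ir\xi_j}$ stays in one arc. Pick $r_0\in X$ with $r_0<\inf X+l^{-k}/4$, and put $Y_n=(X-r_0)\cap[0,\infty)$. Then $Y_n\subset[0,1/2]$ has measure at least $l^{-k}/4$, and $|e^{ir\xi_j}-1|\le\theta$ for all $r\in Y_n$ and all $j$.

For $r\in Y_n$, let $\alpha,\beta$ be uniform on $[r,r+at_n]$ and $[0,at_n]$. Then $|\hat\alpha(\xi)-\hat\beta(\xi)|=|e^{ir\xi}-1|\,|\hat\beta(\xi)|$. This is at most $2\theta$ on $\Sigma_n\cap[-Z/t_n,Z/t_n]$, and at most $4/(aZ)=\theta$ for $|\xi|>Z/t_n$. By (3) with $h=1$, we get $\|M_\alpha\tilde x_n-M_\beta\tilde x_n\|\le3\theta Qt_n$. Hence
$$\langle z,E_{at_n}\tilde x_n-p\rangle\le3\theta Q\|z\|t_n+\frac1{at_n}\int_r^{r+at_n}\langle z,u_n(r')-p\rangle_+\,dr'.$$
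The average of the last term over $r\in Y_n$ is at most $4l^k$ times the integral in (15). Since $l$ and $k$ do not depend on $n$, this is $o(t_n)$. Letting $n\to\infty$ and then $\theta\to0$ proves (14).

**Step 4.** *Condition (10) holds.*

Suppose that the quotient in (10) stays above a positive constant along a subsequence. Passing to a further subsequence, we may assume that $\tilde x_n\rightharpoonup p\in F$ and that
$$z_{a,n}:=t_n^{-1}(\tilde x_n-E_{at_n}\tilde x_n)\rightharpoonup z_a$$
for every rational $a>0$. Here $\|z_a\|\le2Q$. Subtracting (13) for two points of $F$ shows that $z_a\perp F-p$.

Let $w\in\mathcal Ay$. Lemma 3(a) gives
$$\langle u_n(r)-\tilde x_n,\tilde x_n-y\rangle\le r\langle w,y-\tilde x_n\rangle+2rQt_n\|w\|.$$
Average over $r\in[0,at_n]$ and divide by $t_n$. By (13), the left side becomes $\langle z_{a,n},y-p\rangle+o(1)$. In the limit,
$$\langle z_a,y-p\rangle\le\tfrac a2\langle w,y-p\rangle.\tag{16}$$
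By maximality of $\mathcal A$, this implies $2z_a/a\in\mathcal Ap$.

Let $z_0$ be a weak limit of $z_{a_j}$ for some rationals $a_j\downarrow0$. Then $\|z_0\|\le2Q$ and $z_0\perp F-p$. By (16) and density, $\langle z_0,y-p\rangle\le0$ for all $y\in C$.

Fix a rational $b>0$. For $z\in\{z_0,z_b\}$, orthogonality to $F-p$ gives
$$\limsup_n\,t_n^{-1}|\langle z,E_{bt_n}\tilde x_n-p\rangle|\le2Qe(b).$$
Combining this with $\langle z_0,\tilde x_n-p\rangle\le0$, and with (14) for $z=2z_b/b$, we obtain
$$\langle z_0,z_b\rangle\le2Qe(b),\qquad\langle z_b,z_b-z_a\rangle\le2Qe(b).$$
Let $a=a_j\to0$ and add the two inequalities. This gives $\|z_b\|^2\le4Qe(b)$.

Finally, $x^*\in\Omega$ implies $\langle Gx^*,x^*-y\rangle\le Kd(y)$ for every $y$. Taking $y=E_{bt_n}\tilde x_n$, we find that along the subsequence
$$\limsup_n\,t_n^{-1}\langle Gx^*,x^*-\tilde x_n\rangle\le Ke(b)+K\sqrt{4Qe(b)}.$$
By Step 2, the right side tends to $0$ as $b\to\infty$, a contradiction. Lemma 7 now gives sufficiency in (i) and (ii).

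**Step 5.** *Condition* (W) *is necessary.*

Identify $\mathbb R^2$ with $\mathbb C$. With $\varrho=|y|$, define
$$V^\pm(y)=\frac{\sqrt{(\varrho^2-1)_+}\mp i}{\max\{1,\varrho^2\}}\;y.$$
These maps are continuous, satisfy $|V^\pm|\le1$, and equal $\mp iy$ on the unit disc. For $\varrho>1$ and $v=(v_1+iv_2)y/\varrho$ with $v_1,v_2$ real, differentiation gives
$$\langle DV^\pm(y)v,v\rangle=\frac{\big(v_1\pm\sqrt{\varrho^2-1}\,v_2\big)^2}{\varrho^2\sqrt{\varrho^2-1}}\ge0.$$
A line meets the unit circle in at most two points, so $V^\pm$ is monotone.

Suppose that (W) fails. Then there are $N,c>0$ and $\xi_n\ge c\zeta(ct_n)$ such that $t_n\xi_n\to0$ and $\psi_n(\xi_n)\le N$ for infinitely many $n$. We select $n_1<n_2<\cdots$ among these indices, writing $a_j=t_{n_j}$, $\omega_j=\xi_{n_j}$ and $\omega_0=0$. Once $n_j$ is chosen, dominated convergence gives $e_j>0$ with
$$\int\min\{e_jr,2\}\,d\mu_{n_j}(r)\le s_{n_j}.$$
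Since $t_n\to0$ and $t_n\xi_n\to0$, we can then choose $n_{j+1}$ so that
$$a_{j+1}<a_j/2,\qquad|\omega_{j+1}-\omega_j|\,a_{j+1}\le2^{-j-1}\min\{e_1,\dots,e_j\}.$$
Define
$$\mathcal A_0y=\sum_{k\ge1}|\omega_k-\omega_{k-1}|\,a_k\,V^\pm(y/a_k),$$
where the sign in the $k$th term is that of $\omega_k-\omega_{k-1}$. The series converges uniformly. Thus $\mathcal A_0$ is bounded, continuous and monotone, hence maximal monotone, and $\mathcal A_00=0$.

For $y\ne0$, put $m_k=\min\{1,a_k^2/\varrho^2\}$. Since $\omega_km_k\to0$, summation by parts gives$$-\operatorname{Im}\frac{\mathcal A_0y}{y}=\sum_k(\omega_k-\omega_{k-1})m_k=\sum_k\omega_k(m_k-m_{k+1})>0.$$
If $\varrho\le a_1$, the weights $m_k-m_{k+1}$ sum to $1$, and those with $a_k<\varrho/2$ sum to less than $1/4$. So $0$ is the only zero of $\mathcal A_0$, and
$$|\mathcal A_0y|\ge\tfrac34c\,\varrho\,\zeta(c\varrho/2)\qquad(0<\varrho\le a_1).\tag{17}$$

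The disc $|y|\le a_j$ is invariant under the semigroup generated by $\mathcal A_0$, and on it $|\mathcal A_0y+i\omega_jy|\le e_j$. Hence the orbit of a point $y$ of this disc differs from $e^{i\omega_jr}y$ by at most $\min\{e_jr,2\}$. It follows that
$$|y-M_{\mu_n}y|\le(N+1)s_n\qquad(n=n_j,\ |y|=t_n).\tag{18}$$

Now take $H=C=\mathbb C^2$, $L=0$, $\Phi=I$, and
$$\mathcal A(y,z)=(\mathcal A_0y,0),\qquad G(y,z)=(N+2+z,\,-y).$$
The linear part of $G$ is skew, $\Omega=F=\{0\}\times\mathbb C$, and $x^*=0$. The problem has Lipschitz orbits, and it is $\zeta$-regular by (17). For $x_n=(y_n,z_n)$, equation (7) reads
$$g_n:=y_n-M_{\mu_n}y_n=-s_n\big[(1-t_n)(N+2+z_n)+t_ny_n\big],\qquad(1-t_n)y_n=t_nz_n.$$
If $x_n\to0$, then
$$y_n=o(t_n),\qquad|g_n|/s_n\to N+2.\tag{19}$$
For large $n=n_j$, apply the monotonicity of $I-M_{\mu_n}$ to the points $y_n$ and $t_ng_n/|g_n|$. By (18),
$$|g_n|\,(t_n-|y_n|)\le(N+1)s_n\,(t_n+|y_n|),$$
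which contradicts (19).

**Step 6.** *Condition* (U) *is necessary in* (i).

If (U) fails, there are $n_1<n_2<\cdots$ and $\omega_k\ge1$ with $t_{n_k}\le2^{-k}$ and $\psi_{n_k}(\omega_k)\le4^{-k}$. On $H=C=\ell^2(\mathbb C)\times\ell^2(\mathbb C)$, take $L=0$, $\Phi=I$, and
$$T(r)(y,z)=\big((e^{i\omega_kr}y_k)_k,\,z\big),\qquad G(y,z)=\big((w_k+2^{-k}z_k)_k,\,(-2^{-k}y_k)_k\big).$$
Here, with $s,t,\mu$ taken at the index $n_k$,
$$w_k=-2^{-k}-\frac{2^k}{(1-t)^2}\Big[\frac ts\big(1-\hat\mu(\omega_k)\big)+t^2\Big].$$
Since $|w_k|\le9\cdot2^{-k}$, the map $G$ is well defined, affine, continuous and monotone. Again $\Omega=F=\{y=0\}$ and $x^*=0$. The problem is $\zeta$-regular because $|\mathcal A(y,z)|\ge\|y\|$.

For $n=n_k$, the $k$th coordinates of (7) satisfy
$$\Big(\frac{1-\hat\mu(\omega_k)}s+t\Big)y_k+(1-t)(w_k+2^{-k}z_k)=0,\qquad(1-t)2^{-k}y_k=tz_k.$$
The unique solution is $z_k=1$, $y_k=2^kt/(1-t)$. Thus $\|x_{n_k}-x^*\|\ge1$ for all $k$. ∎

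**Remark 10.** No sequence $(s_n,t_n,\mu_n)$ with $t_n\to0$ works for all instances of Problem 1, even in $\mathbb R^4$. Indeed, by continuity of $\hat\mu_n$ there are $\xi_n\in(0,1]$ with $\psi_n(\xi_n)\le1$. Step 5 applies to them, since the bound $\xi_n\ge c\zeta(ct_n)$ was used only for positivity and for (17).

Without an error bound, the choice of parameters must therefore depend on the problem. The next theorem confines this dependence to one function of $s_n/m_n$, where $m_n$ is the mean of $\mu_n$.

**Theorem 11.** *For every instance of Problem 1 there is a nondecreasing function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(0+)=0$ such that the following holds for every $L$. Let $\mu_n$ be supported in $[0,\lambda_n]$ with mean $m_n$, and let $\Gamma_n=\inf_{\xi\ge1/\lambda_n}|1-\hat\mu_n(\xi)|>0$. Assume that $s_n/m_n\to0$ and $s_n/\Gamma_n\to0$.*

(i) *For fixed $t\in(0,1)$, $x(s_n,t,\mu_n)\to x_t$ in norm. Moreover, $x_t\to x^*$ in norm as $t\to0$.*

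(ii) *If $t_n\to0$ and $s_n/\Gamma_n+\varphi(s_n/m_n)=o(t_n)$, then $x_n\to x^*$ in norm.*

*Proof.* Since $\Gamma_n\le2$, the points in question are defined for large $n$. For any admissible $C_0$, Lemma 5 and (8) give $y_n\in C_0\cap D(\mathcal A)$ with
$$\|\tilde x_n-y_n\|\le4\Lambda_0Ks_n/\Gamma_n,\qquad|\mathcal Ay_n|\le4Ks_n/m_n.$$
Hence all weak cluster points of $(\tilde x_n)$ lie in $F$.

For (i), center $C_0$ at $x_t$. With $p=x_t$, the right side of (9) has upper limit at most $0$. So $\tilde x_n\to x_t$, and eventually $\tilde x_n=x(s_n,t,\mu_n)$. The convergence $x_t\to x^*$ is Lemma 7 applied to the identity semigroup on $F$ with $L=0$.

For (ii), center $C_0$ at $x^*$ and define
$$\varphi(\varepsilon)=\sup\{\langle Gx^*,x^*-y\rangle:y\in C_0\cap D(\mathcal A),\ |\mathcal Ay|\le4K\varepsilon\}.$$
The choice $y=x^*$ shows that $\varphi\ge0$. Bounded sequences along which $|\mathcal Ay|\to0$ have their weak cluster points in $F$, and $x^*\in\Omega$, so $\varphi(0+)=0$. Finally,
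$$\langle Gx^*,x^*-\tilde x_n\rangle\le\varphi(s_n/m_n)+4\Lambda_0K^2s_n/\Gamma_n=o(t_n),$$
and Lemma 7 applies. ∎

**Corollary 12.** *Let $q\ge0$, $\lambda_n>0$, $s_n,t_n\in(0,1)$ and $t_n\to0$.*

(a) *Let $\mu_n$ be uniform on $[0,\lambda_n]$. Then $x_n\to x^*$ for every $\zeta_q$-regular problem and every $L$ if and only if*
$$s_n=o(t_n)\qquad\text{and}\qquad s_n=o(\lambda_nt_n^{1+q}).\tag{20}$$

(b) *Let $\mu_n$ be the point mass at $\lambda_n$. Then convergence to $x^*$ fails for some $\zeta_q$-regular problem. It holds for every $\zeta_q$-regular problem with Lipschitz orbits and every $L$ if and only if*
$$\lambda_n=O(t_n)\qquad\text{and}\qquad s_n=o(\lambda_nt_n^{1+q}).$$

*Proof.* (a) For the uniform measure on $[0,\lambda]$ and $\xi>0$,
$$\tfrac17\min\{1,\lambda\xi\}\le|1-\hat\mu(\xi)|\le2\min\{1,\lambda\xi\}.\tag{21}$$
For the lower bound, use $\operatorname{Im}\hat\mu(\xi)\ge\lambda\xi/4$ when $\lambda\xi\le1$, and $\operatorname{Re}\hat\mu(\xi)\le\sin1$ otherwise. By (21), condition (W) with $\xi_n=t_n^q$ implies (20). Conversely, (20) implies both (W) and (U).

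(b) The function $\psi_n$ vanishes at all multiples of $2\pi/\lambda_n$, so (U) fails. One such zero lies in $[1,1+2\pi/\lambda_n]$, so (W) forces $\lambda_n=O(t_n)$. When $\lambda_n=O(t_n)$ and $t_n\xi_n\to0$, we have $\psi_n(\xi_n)\sim t_n\lambda_n\xi_n/s_n$. The assertion follows from Theorem 9. ∎

**Corollary 13.** *Let $A,B$ be bounded linear operators with $\langle Ax,x\rangle\ge\|x\|^2$ and $\|I-B\|\le1-\tilde\gamma$. Let $S:C\to C$ be nonexpansive, and let $f:C\to H$ be a $\rho$-contraction, where $\gamma>0$ and $\gamma\rho<\tilde\gamma$. Assume that $\mathrm{VI}(F,A-S)\ne\emptyset$, and let $x^*$ solve Problem 1 for*
$$G=A-S,\qquad\Phi=A-\gamma f-(I-B)S.$$

(a) *If $s/\lambda_s\to0$ as $s\to0$, the net (1) satisfies $\lim_{t\to0}\lim_{s\to0}x_{s,t}=x^*$ in norm.*

(b) *Let $t_n\to0$ and $s_n=o(t_n)$. Then $x_{s_n,t_n}\to x^*$ for all such data for which the problem is $\zeta_q$-regular if and only if $s_n=o(\lambda_{s_n}t_n^{1+q})$.*

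The bound on $\|I-B\|$ is the one used in formula (14) of [1], so (a) contains Theorem 5 of that paper. For $A=B=I$ and $f=0$, the limit is the minimum norm point of $\mathrm{VI}(F,I-S)$.

*Proof.* The operator $G$ is monotone, $\Phi$ is $(\tilde\gamma-\gamma\rho)$-strongly monotone, and
$$\Psi_t=A-t\gamma f-(I-tB)S.$$
Thus (1) is (7) with $L=A$ and $\mu$ uniform on $[0,\lambda_s]$. This measure has mean $\lambda_s/2$, and $\Gamma\ge1/7$ by (21). Part (a) follows from Theorem 11, and sufficiency in (b) follows from Corollary 12.

If the condition in (b) fails, so does (W). Take the semigroup on $\mathbb C^2$ from Step 5, with
$$A(y,z)=(y+z,z-y),\qquad Sx=x-(N+2,0),\qquad B=I,\qquad f=0.$$
Then $G$ is as in Step 5, and $x^*=0$. Equation (1) becomes
$$g_n=s_n\big[(1-t_n)(y_n-N-2)-M_{\mu_n}y_n-z_n\big],\qquad M_{\mu_n}y_n=t_nz_n.$$
Since $s_n=o(t_n)$, convergence to $0$ would again imply (19). As in Step 5, this contradicts (18). ∎
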